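# Comparing Fuzzy DL-Lite Ontologies by Conjunctive Queries Is Undecidable for Every Non-idempotent Continuous t-norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Whenever an ontology is revised, one needs to know whether queries over a given signature still receive the same answers. For classical DL-Lite$_R$ this problem, called query inseparability, is ExpTime-complete. We study it for the fuzzy DL-Lite$_R$ of Pasi and Peñaloza, which allows graded axioms. For conjunctive queries over consistent ontologies, we show that it is decidable under the Gödel t-norm and undecidable under every other continuous t-norm. Undecidability holds without negation, with three fixed degrees, and for ontologies that differ in one axiom. Under the Łukasiewicz and product t-norms, the largest change in query degrees caused by adding one graded axiom to a classical TBox cannot be approximated within any additive error below $1/2$. In contrast, inseparability by threshold queries is decidable under the Gödel, Łukasiewicz and product t-norms, for consistent ontologies with rational degrees and witnessed models.

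## 1 Introduction

The description logics of the DL-Lite family (Calvanese et al. 2007) add background knowledge to a database while keeping queries easy to evaluate. Their fuzzy extensions do the same for vague knowledge. Facts and axioms hold to degrees in $[0,1]$, and a triangular norm (t-norm) combines these into the degree of an answer.

Suppose that the curator of a tourist guide adds the knowledge that museum cafés are somewhat cheap and somewhat popular. Will any user see a different answer? Perhaps every query that benefits from the new axioms was already answered equally well in another way. The same question arises when one imports an ontology, extracts a module, or compares two versions. Two ontologies that agree on all queries over a signature are called *query inseparable*; see Botoeva et al. (2017) for a survey. For classical DL-Lite$_R$, the problem was studied by Konev et al. (2011) and proved ExpTime-complete by Botoeva et al. (2016).

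Work on fuzzy DL-Lite has concentrated on evaluating one query. Straccia (2006) and Mailis and Turhan (2014) considered graded data under classical axioms. Pasi and Peñaloza (2021) allowed graded axioms and found a contrast between two query languages. *Threshold queries*, which bound the degree of each atom separately, can be rewritten also under non-idempotent t-norms. Their treatment of *conjunctive queries*, which combine the degrees of all atoms, needs the idempotent Gödel t-norm. Universal models have since been developed for rules over arbitrary t-norms (Lanzinger et al. 2024) and for ontologies annotated in semirings (Bourgaux et al. 2026). To our knowledge, query inseparability has not been studied for fuzzy ontologies.

In this paper we show that, when ontologies are compared, this contrast is the boundary of decidability.

1. Inseparability of consistent ontologies by conjunctive queries is in ExpTime under the Gödel t-norm (Theorem 6). It is undecidable under **every other continuous t-norm**, even without negation and with three fixed degrees. It is likewise undecidable whether one TBox is a conservative extension of another (Theorem 18).
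2. Under the Łukasiewicz and product t-norms, approximation does not help. Add one graded axiom to a classical TBox, and fix $0<\varepsilon<1/2$. No algorithm distinguishes the case where all degrees change by at most $\varepsilon$ from the case where some degree rises from $0$ to at least $1-\varepsilon$ (Theorem 19).
3. Inseparability by threshold queries is decidable under the Gödel, Łukasiewicz and product t-norms, with rational degrees and witnessed models. This holds for consistent ontologies and for TBoxes without negation (Theorem 13). It gives a decidable sufficient condition for inseparability by conjunctive queries.

Undecidability is known for fuzzy description logics with conjunction and qualified restrictions (Borgwardt et al. 2015, 2017), where entailment itself is undecidable. Classical query inseparability is undecidable for $\mathcal{ALC}$ (Botoeva et al. 2019) and for linear existential rules (Jung et al. 2022). Our logic has neither source of difficulty. Under the three t-norms above each single query is decidable (Corollary 8), and the classical version of the comparison problem is decidable too.

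Instead, we use two effects of non-idempotency. If the powers of a degree stabilise, a query can profit from only a bounded number of atoms of that degree. Comparing ontologies then encodes inclusion in a context-free language. If the powers decrease forever, a query can weight its atoms arbitrarily, and comparison encodes probabilistic automata. For threshold queries under the product t-norm we obtain a pushdown energy game. Such games are undecidable in general (Abdulla et al. 2014), but ours refund the price of a symbol when it is popped, and this lets us solve them.

Section 6, which contains the undecidability proofs, can be read directly after Section 3.

## 2 Preliminaries

A *t-norm* is a commutative, associative and monotone operation $\otimes$ on $[0,1]$ with neutral element $1$. All t-norms in this paper are continuous. The three *fundamental* ones are the Gödel t-norm $\min\{d,e\}$, the Łukasiewicz t-norm $\max\{d+e-1,0\}$, and the product $d\cdot e$. Only the Gödel t-norm satisfies $d\otimes d=d$ for all $d$. Products and powers of degrees always refer to $\otimes$, with $d^0=1$.

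We use the logic of Pasi and Peñaloza (2021). *Basic roles* and *basic concepts* are given by
$$Q::=P\mid P^-,\qquad B::=A\mid\exists Q,$$
where $P$ is a role name and $A$ a concept name. We identify $(P^-)^-$ with $P$.

A *TBox* is a finite set of *positive axioms* $\langle X\sqsubseteq Y,d\rangle$ and *negative axioms* $\langle X\sqsubseteq\neg Y,d\rangle$. Here $X,Y$ are both basic concepts or both basic roles, and $d\in[0,1]$. A TBox is *positive* if all its axioms are. An *ABox* is a finite set of assertions $\langle A(a),d\rangle$ and $\langle P(a,b),d\rangle$; an assertion about $\exists Q$ can be expressed through a fresh concept name. An *ontology* is a pair $\mathcal O=(\mathcal T,\mathcal A)$ of a TBox and an ABox. We omit the degree $1$, and call a TBox or ontology *classical* if it uses no other degree.

An interpretation $\mathcal I$ maps individual names to elements of a domain, and concept and role names to unary and binary $[0,1]$-valued relations. We set
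$$(P^-)^{\mathcal I}(u,v)=P^{\mathcal I}(v,u),\qquad(\exists Q)^{\mathcal I}(u)=\sup_vQ^{\mathcal I}(u,v).$$
It satisfies $\langle X\sqsubseteq Y,d\rangle$ if $X^{\mathcal I}\otimes d\le Y^{\mathcal I}$ everywhere, and $\langle X\sqsubseteq\neg Y,d\rangle$ if $X^{\mathcal I}\otimes Y^{\mathcal I}\otimes d=0$ everywhere. These conditions are equivalent to the usual ones based on the residuum. It satisfies an assertion $\langle\alpha,d\rangle$ if $\alpha$ has degree at least $d$.

A *model* satisfies all axioms and assertions, and an ontology with a model is *consistent*. We take models to be *witnessed* (Hájek 2005): the suprema defining $\exists Q$ are attained. As shown in Section 3, this has no effect on conjunctive queries.

An answer tuple can be substituted into its query, so it suffices to consider queries without free variables. A *conjunctive query* (CQ) $q$ is a finite set of atoms $A(t)$ and $P(t,t')$, whose terms are individual names or variables. A *match* assigns domain elements to the variables, and its degree is the product of the degrees of the atoms. We write $q^{\mathcal I}$ for the supremum over all matches, and $\deg(q,\mathcal O)$ for the infimum of $q^{\mathcal I}$ over all models of $\mathcal O$.

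A *threshold query* (TQ) is a finite set of conditions $\alpha\ge d$ on atoms. It is *entailed* by $\mathcal O$ if every model has a match satisfying all of them. We may assume that all thresholds are positive.

A *signature* $\Sigma$ is a finite set of concept and role names. A $\Sigma$-query or $\Sigma$-ABox uses only these names, together with arbitrary individual names.

**Definition 1 (inseparability).** Two consistent ontologies are *$\Sigma$-CQ-inseparable* if they give the same degree to every $\Sigma$-CQ. They are *$\Sigma$-TQ-inseparable* if they entail the same $\Sigma$-TQs.

Two positive TBoxes $\mathcal T,\mathcal T'$ are inseparable in either sense if $(\mathcal T,\mathcal A)$ and $(\mathcal T',\mathcal A)$ are, for every $\Sigma$-ABox $\mathcal A$. We call $\mathcal T'\supseteq\mathcal T$ a *CQ-conservative extension* of $\mathcal T$ if the two are CQ-inseparable for the signature of $\mathcal T$.

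In the decision problems, $\Sigma$ is part of the input. Degrees are rational unless a fixed finite set of degrees is specified.

**Example 2.** Let $\mathcal A$ state, to degree $1$, that $m$ is a museum near the eateries $b_1$ and $b_2$. It also states that $b_1$ is cheap to degree $1$ and popular to degree $1/4$, and that $b_2$ is cheap to degree $1/4$ and popular to degree $1$. Let $\mathcal T$ consist of
$$\mathsf{Museum}\sqsubseteq\exists\mathsf{hasCafe},\qquad\mathsf{hasCafe}\sqsubseteq\mathsf{near},$$
$$\langle\exists\mathsf{hasCafe}^-\sqsubseteq\mathsf{Cheap},1/2\rangle,\qquad\langle\exists\mathsf{hasCafe}^-\sqsubseteq\mathsf{Popular},1/2\rangle,$$
and let $\Sigma=\{\mathsf{near},\mathsf{Cheap},\mathsf{Popular}\}$.

A TQ separates $(\mathcal T,\mathcal A)$ from $(\emptyset,\mathcal A)$ by asking for something that is both cheap and popular to degree $1/2$. Under the Gödel t-norm, the corresponding CQ separates them too. Under the product t-norm, no CQ does. A match that uses the café in $i$ atoms about price and $j$ about popularity receives the factor $2^{-i-j}$. Replacing the café by the better of $b_1,b_2$ gives the factor $\max\{4^{-j},4^{-i}\}$, which is at least as large.

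We use the following classical result.

**Proposition 3 (Botoeva et al. 2016).** *Under classical semantics, $\Sigma$-CQ-inseparability is decidable in exponential time for consistent DL-Lite$_R$ ontologies and for DL-Lite$_R$ TBoxes.*

## 3 The Canonical Interpretation

We need an explicit, tree-shaped form of the canonical interpretation of Pasi and Peñaloza. Fix $\mathcal O=(\mathcal T,\mathcal A)$.

A *step* is a positive axiom of $\mathcal T$, or one of
$$\langle Q^-\sqsubseteq Q'^-,d\rangle,\qquad\langle\exists Q\sqsubseteq\exists Q',d\rangle,\qquad\langle\exists Q^-\sqsubseteq\exists Q'^-,d\rangle$$
for a role axiom $\langle Q\sqsubseteq Q',d\rangle\in\mathcal T$. Let $\mu(X,Y)$ be the largest product of degrees along a chain of steps from $X$ to $Y$. It is $1$ if $X=Y$, and $0$ if there is no chain. The maximum exists because removing a cycle cannot lower the product. A basic role $Q$ is *generating* if $\exists Q$ is the right-hand side of a positive concept axiom of $\mathcal T$.

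Consider the words $u=aQ_1\cdots Q_n$, where $a$ is an individual name and the $Q_i$ are generating. We define an *entry degree* $\operatorname{ent}(u)$ and numbers $B[u]$. Below, an assertion $P(b,a)$ is also read as $P^-(a,b)$, and an empty maximum is $0$.

- For an individual, $\operatorname{ent}(a)=1$. The number $B[a]$ is the maximum of $d\otimes\mu(A,B)$ over the assertions $\langle A(a),d\rangle$, and of $d\otimes\mu(\exists Q,B)$ over the assertions $\langle Q(a,b),d\rangle$.
- For a *child* $uQ$ of $u$, we set $\operatorname{ent}(uQ)=(\exists Q)[u]$ and $B[uQ]=\operatorname{ent}(uQ)\otimes\mu(\exists Q^-,B)$.

The domain of the *canonical interpretation* $\mathcal I_{\mathcal O}$ consists of the words with positive entry degree. Those that are not individuals are *anonymous*. We set
$$A^{\mathcal I_{\mathcal O}}(u)=A[u],\qquad Q'^{\mathcal I_{\mathcal O}}(u,uQ)=\operatorname{ent}(uQ)\otimes\mu(Q,Q')$$
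for every concept name $A$ and basic role $Q'$. For individuals, $Q'^{\mathcal I_{\mathcal O}}(a,b)$ is the maximum of $d\otimes\mu(Q,Q')$ over the assertions $\langle Q(a,b),d\rangle$. All remaining role degrees are $0$. Every atom involving $u$ has degree at most $\operatorname{ent}(u)$, and entry degrees do not increase along a branch.

A *homomorphism* is a map that respects individual names and never lowers the degree of an atom. A *$\Sigma$-homomorphism* has to preserve only the atoms with names in $\Sigma$.

**Proposition 4.** *If $\mathcal O$ is consistent, then $\mathcal I_{\mathcal O}$ is a model of $\mathcal O$ and has a homomorphism into every model. Hence $\deg(q,\mathcal O)=q^{\mathcal I_{\mathcal O}}$ for every CQ, and a TQ is entailed iff it is satisfied in $\mathcal I_{\mathcal O}$.*

*Proof.* We first check that $(\exists Q')^{\mathcal I_{\mathcal O}}(u)=(\exists Q')[u]$. Every chain between roles induces a chain between their existential concepts, so no edge at $u$ has $Q'$-degree above $(\exists Q')[u]$.

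Conversely, suppose that this number is positive, and take a chain realising it. If the chain contains a concept axiom of $\mathcal T$, the last such axiom ends in $\exists Q$ for a generating $Q$. The rest of the chain comes from a role chain from $Q$ to $Q'$, so $(u,uQ)$ has the required degree. If it contains none, the edge to the parent of $u$, or an asserted edge, has the required degree. It follows that $\mathcal I_{\mathcal O}$ is witnessed and satisfies the assertions and positive axioms.

Given a model $\mathcal J$, define $h(a)=a^{\mathcal J}$, and let $h(uQ)$ be a witness for $\exists Q$ at $h(u)$. Induction on $u$ gives $B[u]\le B^{\mathcal J}(h(u))$ for all $B$, and the corresponding inequalities for edges. Thus $h$ is a homomorphism. It would carry a violation of a negative axiom into $\mathcal J$, so there is none. $\square$

If $\mathcal J$ is not witnessed, we can choose approximate witnesses. By continuity, the loss on any fixed finite part of $\mathcal I_{\mathcal O}$ can be made arbitrarily small. Hence $q^{\mathcal J}\ge q^{\mathcal I_{\mathcal O}}$ still holds, and our results on CQs also apply to unrestricted models.

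Every match lies in a finite part of the canonical interpretation. Conversely, each finite part can be read as a TQ, with its anonymous elements as variables and its degrees as thresholds. This yields the following.

**Corollary 5.** *Let $\mathcal O_1,\mathcal O_2$ be consistent. Then $\mathcal O_2$ entails every $\Sigma$-TQ entailed by $\mathcal O_1$ iff every finite part of $\mathcal I_{\mathcal O_1}$ has a $\Sigma$-homomorphism into $\mathcal I_{\mathcal O_2}$. In particular, TQ-inseparability implies CQ-inseparability.*

## 4 Conjunctive Queries over Gödel Ontologies

The *$\theta$-cut* of an ontology keeps the axioms and assertions of degree at least $\theta$ and reads them classically. Pasi and Peñaloza (2021) show the following for a consistent ontology under the Gödel t-norm and $\theta>0$: the $\theta$-cut is consistent, and it entails $q$ iff $\deg(q,\mathcal O)\ge\theta$.

**Theorem 6.** *Under the Gödel t-norm, CQ-inseparability of consistent ontologies, and of positive TBoxes, is in ExpTime.*

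*Proof.* Two ontologies are CQ-inseparable iff their $\theta$-cuts are classically inseparable for every $\theta>0$. The same holds for TBoxes, because every classical ABox is its own cut. Only the positive degrees in the input need to be considered as values of $\theta$. Apply Proposition 3 to each. $\square$

## 5 Threshold Queries

In this section $\otimes$ is one of the three fundamental t-norms. We start with the familiar translation that introduces one classical name for each degree (Straccia 2004; Borgwardt et al. 2016).

Fix $\theta\in(0,1]$ and a finite set of degrees that includes those of $\mathcal O$. Let $D$ be the set of all products of these degrees that are at least $\theta$, including $1$. This set is finite and computable. That is clear for the minimum, and in the other two cases the number of factors below $1$ is bounded.

For $x\in D$ introduce names $A_x$ and $P_x$, and put $(P^-)_x=(P_x)^-$ and $(\exists Q)_x=\exists Q_x$. Add to $\mathcal O$ the trivial axiom $X\sqsubseteq X$ for each of its names. The classical ontology $\mathcal O^D$ then contains:

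- $X_x\sqsubseteq Y_y$, for each positive axiom $\langle X\sqsubseteq Y,d\rangle$ and all $x,y\in D$ with $y\le x\otimes d$;
- $\alpha_y$, for each assertion $\langle\alpha,d\rangle$ and each $y\in D$ with $y\le d$.

For a TQ $q$ with thresholds in $D$, the CQ $q^D$ replaces each $\alpha\ge x$ by $\alpha_x$.

**Lemma 7.** *A consistent $\mathcal O$ entails such a TQ $q$ iff $\mathcal O^D$ classically entails $q^D$.*

*Proof.* Interpreting $X_x$ as the set where $X^{\mathcal I_{\mathcal O}}\ge x$ gives a model of $\mathcal O^D$. If $q^D$ holds there, then $q$ holds in $\mathcal I_{\mathcal O}$.

Conversely, let $\mathcal J$ be a classical model of $\mathcal O^D$. Define $h$ on the elements of entry degree at least $\theta$ as in Proposition 4, choosing $h(uQ)$ as a $Q_{\operatorname{ent}(uQ)}$-successor of $h(u)$. If a chain yields a degree of at least $\theta$, all its intermediate degrees belong to $D$. By induction, $B[u]\ge x\in D$ therefore implies $h(u)\in B_x^{\mathcal J}$, and likewise for edges. Thus $h$ turns a match satisfying $q$ into one satisfying $q^D$. $\square$

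**Corollary 8.** *Consider consistent ontologies with rational degrees.*

1. *Under the fundamental t-norms, entailment of a TQ and the inequality $\deg(q,\mathcal O)\ge\theta$ are decidable for rational thresholds.*
2. *Under the Gödel and Łukasiewicz t-norms, TQ-inseparability is decidable.*

*Proof.* For a TQ, take its least threshold as $\theta$ and round all thresholds up to $D$. This does not affect satisfaction in $\mathcal I_{\mathcal O}$, so Lemma 7 applies.

For a CQ and $\theta>0$, only finitely many products exceed $\theta/2$. Hence $\deg(q,\mathcal O)\ge\theta$ iff some match in $\mathcal I_{\mathcal O}$ has degree at least $\theta$. It suffices to test the finitely many TQs on the atoms of $q$ whose thresholds lie in $D$ and have product at least $\theta$.

For the second claim, the set of *all* positive products of degrees from $\mathcal O_1$ and $\mathcal O_2$ is finite. Take it as $D$. By Lemma 7, TQ-inseparability is then classical inseparability of $\mathcal O_1^D$ and $\mathcal O_2^D$ over $\{X_x\mid X\in\Sigma,\ x\in D\}$. $\square$

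Under the product t-norm, a canonical interpretation may contain infinitely many degrees. We pass to logarithms and use a game.

### A game with refunds

Let $\mathbb G=\{\log r\mid r\in\mathbb Q,\ r>0\}$. Addition and comparison in this group are computable.

**Definition 9 (refund game).** A *refund game* has a finite set $S$ of states and a finite stack alphabet $\Theta$. Each $\tau\in\Theta$ has a non-negative *price* $p(\tau)\in\mathbb G$. Each pair $(s,\tau)$ has finitely many *challenges*, and each challenge has a finite, possibly empty, set of *replies*. A reply specifies a threshold in $\mathbb G$, a non-negative *gain* $g\in\mathbb G$, a new state, and an operation: push $\sigma$, pop, or skip.

A position $(s,\gamma,x)$ consists of a state, an infinite stack $\gamma=\gamma_0\gamma_1\cdots$ with top $\gamma_0$, and a real *credit* $x\ge0$. In each round, Spoiler chooses a challenge for $(s,\gamma_0)$. Duplicator chooses one of its replies with threshold at most $x$. The state and stack are updated, and the credit becomes
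$$x+g-p(\sigma),\qquad x+g+p(\gamma_0),\qquad x+g$$
for push, pop and skip, respectively. The new credit must be non-negative. Duplicator loses if she cannot reply, and wins all other plays.

By induction on $n$, the credits with which Duplicator survives $n$ rounds from $(s,\gamma)$ form a closed upward half-line or the empty set. Since she has finitely many replies, she wins iff she can survive $n$ rounds for every $n$. There is thus a least winning credit $\operatorname{cr}(s,\gamma)$, which we set to $\infty$ if no credit suffices.

**Lemma 10.** *In every refund game, $\operatorname{cr}$ takes only finitely many values.*

*Proof.* Let $M$ be the additive monoid generated by the prices and gains. It has finitely many elements below any bound. We write $\gamma'$ for $\gamma$ without its top symbol.

We summarise the play up to a pop, in the style of Walukiewicz (2001). For $r:S\to[0,\infty]$, the *local game* starts in state $s$ with top symbol $\tau$, and ends if that occurrence of $\tau$ is popped. If it ends in state $s'$, Duplicator wins iff her credit has increased by at least $r(s')$. The other rules are unchanged.

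At that moment all symbols pushed in between have been refunded. The increase is therefore $p(\tau)$ plus the gains of the play. It belongs to $M$ and does not depend on the initial credit. As above, there is a least winning credit $\operatorname{loc}(s,\tau,r)\in[0,\infty]$, which is independent of the stack below $\tau$.

*The finite credits are bounded.* Let $b\ge0$ bound the finite values of $\operatorname{loc}(s,\tau,r)$ for $r:S\to\{0,\infty\}$. Suppose that $\operatorname{cr}(s,\gamma)$ is finite. Put $r(s')=0$ if $\operatorname{cr}(s',\gamma')$ is finite, and $r(s')=\infty$ otherwise. A winning strategy for the whole game wins this local game, so $\operatorname{loc}(s,\gamma_0,r)\le b$.

With credit at least $b$, Duplicator can therefore play safely until $\gamma_0$ is popped. At that point her credit is still at least $b$, and $\operatorname{cr}$ is again finite. Repeating this strategy wins. Hence $\operatorname{cr}(s,\gamma)\le b$.

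*The finite credits lie in a finite set.* Let $w$ be the largest price or gain, and put $M'=(M\cap[0,b+w])\cup\{\infty\}$. Let $V$ consist of $0$ and all finite non-negative numbers
$$\operatorname{loc}(s,\tau,r)-m\qquad(r:S\to M',\ m\in M).$$
This set is finite. It is closed under subtracting elements of $M$, as long as the result is non-negative. Write $\lfloor x\rfloor$ for the largest element of $V$ not exceeding $x$.

Let $x=\operatorname{cr}(s,\gamma)$ be finite. Define $r(s')$ as the least $m\in M$ with $x+m\ge\operatorname{cr}(s',\gamma')$, or $\infty$ if there is none. By the bound $b$, the function $r$ takes values in $M'$. A winning strategy with credit $x$ shows that $\operatorname{loc}(s,\gamma_0,r)\le x$. Since this value belongs to $V$, it is at most $\lfloor x\rfloor$.

Thus Duplicator can win the local game with any credit $y\ge\lfloor x\rfloor$. Suppose that it ends in $s'$ with increase $m$. Then $m\ge r(s')$, so $x':=\operatorname{cr}(s',\gamma')\le x+m$. The number $\lfloor x'\rfloor-m$ is at most $x$, and is either negative or in $V$. Hence
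$$\lfloor x'\rfloor-m\le\lfloor x\rfloor\le y.$$
Her new credit $y+m$ is therefore at least $\lfloor x'\rfloor$, and she can repeat the strategy. She wins with credit $\lfloor x\rfloor$, so minimality gives $x=\lfloor x\rfloor\in V$. $\square$

The proof does not compute $V$, but its existence provides a finite certificate.

**Lemma 11.** *Given a refund game, a state $s$, a credit $x\in\mathbb G$ and an $\omega$-regular set $\Lambda$ of stacks, it is semi-decidable whether Duplicator wins from $(s,\gamma,x)$ for some $\gamma\in\Lambda$.*

*Proof.* For a finite $U\subseteq[0,\infty)$, the *$U$-game* requires Duplicator to lower her credit to an element of $U$, initially and after every round. A win in a $U$-game gives a win in the original game. Conversely, if she wins the original game, she wins the $V$-game for the set $V$ of Lemma 10, by always lowering her credit to $\operatorname{cr}$.

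The moves of the $V$-game are justified by finitely many true inequalities of the forms $v\ge c$, $v\le c$ and $v'\le v+c$, with $v,v'\in V$ and $c\in\mathbb G$. Regard the elements of $V$ as unknowns. This is a feasible system of difference constraints, and the usual shortest-path construction gives a solution in $\mathbb G$. Substituting this solution, Duplicator wins a $U$-game with $U\subseteq\mathbb G$.

We enumerate these sets $U$. It remains to decide the question for each one. Every stack reached from $\gamma$ is obtained by removing its first $i$ symbols and then pushing some $\sigma_1,\dots,\sigma_n$. Represent it by the node $0^i\sigma_1\cdots\sigma_n$ of the tree $(\{0\}\cup\Theta)^*$, where $0\notin\Theta$. Represent $\gamma$ by a labelling of the branch $0^*$. A push appends a symbol. A pop deletes the last symbol if it belongs to $\Theta$, and otherwise moves from $0^i$ to $0^{i+1}$.

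Duplicator wins for some $\gamma\in\Lambda$ iff there are a labelling in $\Lambda$ and sets of nodes, indexed by $S\times U$, with two properties. They contain an allowed initial position, and every challenge at a position in them has a legal reply that stays in them. This is a monadic second-order sentence over a full tree, and is decidable by Rabin (1969). $\square$

### The product t-norm

We now give a weighted version of the game approach of Botoeva et al. (2016).

**Lemma 12.** *Under the product t-norm, for consistent ontologies with rational degrees, it is decidable whether $\mathcal O_2$ entails every $\Sigma$-TQ entailed by $\mathcal O_1$.*

*Proof.* By Corollary 5, a failure is witnessed by a TQ with rational thresholds. Failure is thus semi-decidable by Corollary 8. We show that success is also semi-decidable.

Let $\mathcal I_1,\mathcal I_2$ be the canonical interpretations. We ignore names outside $\Sigma$ and individuals occurring in neither ontology. The *level* of an element is $\ell(u)=-\log\operatorname{ent}(u)$, and the *cost* of an atom is minus the logarithm of its degree.

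The *type* of an individual is the individual itself, and the type of an anonymous element consists of its last two entries. By construction, the type of $u$ determines:

- the types of its children;
- the difference between $\ell(u)$ and the level of its parent, which we take as the price of the type;
- for every atom involving $u$, the difference between its cost and $\ell(u)$.

All these differences are non-negative. Choose $L\in\mathbb G$, $L\ge0$, bounding the finite differences of the last kind in $\mathcal I_1$. If a homomorphism sends $v$ to $u$ and preserves an atom of positive degree involving $v$, then
$$\ell(u)\le\ell(v)+L.\tag{1}$$

*The game.* Let $v\in\mathcal I_1$ and $u\in\mathcal I_2$ satisfy (1), and let $b$ be the individual with which $u$ starts. We represent $(v,u)$ by the position with state $(\text{type of }v,b)$ and credit $\ell(v)-\ell(u)+L$. The stack lists the types of the anonymous elements on the path from $u$ back to $b$, followed by $\bot^\omega$, where $\bot$ has price $0$.

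Spoiler has two kinds of challenges.

- He names a concept name $A$ with $A^{\mathcal I_1}(v)>0$. Duplicator can reply iff $A^{\mathcal I_2}(u)\ge A^{\mathcal I_1}(v)$, and the position is unchanged.
- He names a child $v'$ joined to $v$ by an atom of positive degree. Duplicator chooses $u'$ with $Q^{\mathcal I_2}(u,u')\ge Q^{\mathcal I_1}(v,v')$ for all basic roles over $\Sigma$. Play continues from $(v',u')$.

In the second case, $u'$ is a child of $u$ (push), the parent of $u$ (pop), or, if $u$ is an individual, an individual (skip). The gain is $\ell(v')-\ell(v)$. All the required inequalities are lower bounds on the credit that depend only on the types involved. The new credit is non-negative by (1). We have thus defined a refund game.

Let $\operatorname{Tr}(v)$ be the tree of descendants of $v$ reachable by challenges of the second kind, with its concept atoms and its parent–child atoms. If its part of depth $n$ has a homomorphism sending $v$ to $u$, then Duplicator survives $n$ rounds from $(v,u)$. Conversely, a strategy surviving $n+1$ rounds defines such a homomorphism.

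The condition of Corollary 5 is equivalent to the conjunction of the following.

- **(a)** $P^{\mathcal I_1}(a,b)\le P^{\mathcal I_2}(a,b)$ for all individuals $a,b$ and roles $P\in\Sigma$.
- **(b)** Duplicator wins from $(a,a)$ for every individual $a$.
- **(c)** For every anonymous $v$ such that $\operatorname{Tr}(v)$ has an atom of positive degree, and every $n$, she survives $n$ rounds from some $(v,u)$.

Necessity follows by applying that condition to the individuals and to finite parts of these trees. For sufficiency, split a finite set of positive atoms into connected components. A component without individuals lies in $\operatorname{Tr}(v)$ for its topmost element $v$, and is mapped by (c). Every other component consists of atoms between individuals and parts of trees $\operatorname{Tr}(a)$, and is mapped by (a) and (b).

*Checking the conditions.* Condition (a) is decidable, and (b) is semi-decidable by Lemma 11 with $\Lambda=\{\bot^\omega\}$.

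In (c), a larger level of $v$ only increases the credit. It suffices to take one $v$ of least level for each type, which a shortest-path computation finds. By (1), there are then finitely many pairs $(b,\lambda)$ of a starting individual and a level for $u$. If (c) holds, one such pair works for all $n$.

The stacks of the elements with a given pair $(b,\lambda)$ form a set $N\bot^\omega$. The language $N$ is effectively regular, since an automaton can track the finitely many sums of prices up to $\lambda$. Let $\Lambda$ contain the infinite words all of whose prefixes are prefixes of words in $N\bot^\omega$. This set is effectively $\omega$-regular.

A play of $n$ rounds inspects at most the first $n+1$ stack symbols. By compactness of $\Theta^\omega$, the pair $(b,\lambda)$ works for all $n$ iff Duplicator wins from some stack in $\Lambda$ with credit $\ell(v)-\lambda+L$. Thus (c) is a finite conjunction of finite disjunctions of instances of Lemma 11. $\square$

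**Theorem 13.** *Under each fundamental t-norm, with rational degrees and witnessed models, TQ-inseparability is decidable for consistent ontologies and for positive TBoxes.*

*Proof.* For ontologies, use Corollary 8 and Lemma 12. For positive TBoxes, we show that it suffices to test the ABoxes $\{\alpha\}$, where $\alpha$ is one of $A(a)$, $P(a,b)$, $P(a,a)$ over $\Sigma$, with degree $1$.

Since $\otimes$ distributes over maxima, $\mathcal I_{(\mathcal T,\mathcal A)}$ is the pointwise maximum of the interpretations $d\otimes\mathcal I_{(\mathcal T,\{\alpha\})}$ for $\langle\alpha,d\rangle\in\mathcal A$. Each atom on individuals takes its degree from one assertion. Each subtree rooted at an element $aQ$, together with its edge to $a$, also takes all its degrees from one assertion, namely one that maximises $\operatorname{ent}(aQ)$.

If the tests succeed, map a finite part of each subtree by the homomorphism that Corollary 5 gives for its assertion. Multiplication by $d$ preserves the required inequalities, including those for atoms on individuals. All these maps fix the individuals, so they combine into one $\Sigma$-homomorphism. $\square$

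## 6 Non-idempotent t-norms

We return to CQs and an arbitrary continuous t-norm. Both of our reductions use a TBox whose canonical interpretation is a tree of stacks. The idea that a query can use a DL-Lite$_R$ canonical model as a pushdown store appears in Bienvenu et al. (2017).

**Definition 14 (stack system).** A *stack system* $W$ over a finite alphabet $\Gamma$ has a finite set of types, including a root $\tau_0$. Each type $\tau$ has a set $\operatorname{succ}(\tau)$ of types, two sets $\operatorname{down}(\tau),\operatorname{up}(\tau)\subseteq\Gamma$, and a value $\operatorname{val}(\tau)\in[0,1]$. Some value must be positive. For every $\tau$ and $c\in\Gamma$, some $\sigma\in\operatorname{succ}(\tau)$ must have $c\in\operatorname{down}(\sigma)$.

A *stack* is a sequence $\tau_0\tau_1\cdots\tau_n$ with $\tau_{i+1}\in\operatorname{succ}(\tau_i)$. Its value is that of its *top* $\tau_n$. For stacks $u$ and $u\sigma$, we have the moves
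$$u\xrightarrow{c}u\sigma\ \text{ if }c\in\operatorname{down}(\sigma),\qquad u\sigma\xrightarrow{c}u\ \text{ if }c\in\operatorname{up}(\sigma).$$
A *strategy* $h$ maps words to stacks. It sends the empty word to $\tau_0$ and satisfies $h(w)\xrightarrow{c}h(wc)$. For words $w_1,\dots,w_j$, not necessarily distinct, put
$$W(w_1,\dots,w_j)=\max_h\ \bigotimes_{i=1}^j\operatorname{val}(h(w_i)).$$

A strategy chooses runs on all words, and these must agree on common prefixes. Since a move is always available, every strategy on a prefix-closed set extends to $\Gamma^*$.

Fix a stack system $W$, a regular language $K\subseteq\Gamma^+$ and a degree $e\in(0,1)$. We build TBoxes $\mathcal T_0\subseteq\mathcal T_1\subseteq\mathcal T_2$. The first generates the stacks:
$$\begin{array}{ll}
A\sqsubseteq C_{\tau_0},&\exists S_\sigma^-\sqsubseteq C_\sigma,\\[2pt]
C_\tau\sqsubseteq\exists S_\sigma\quad(\sigma\in\operatorname{succ}(\tau)),\qquad&\langle C_\tau\sqsubseteq\exists P,\operatorname{val}(\tau)\rangle\quad(\operatorname{val}(\tau)>0),\\[2pt]
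S_\sigma\sqsubseteq R_c\quad(c\in\operatorname{down}(\sigma)),&S_\sigma\sqsubseteq R_c^-\quad(c\in\operatorname{up}(\sigma)).
\end{array}$$
Let $\Sigma$ be the signature of $\mathcal T_0$, and let $\mathcal A_0=\{A(a)\}$. The canonical interpretation of $(\mathcal T_0,\mathcal A_0)$ consists of the tree of stacks, with root $a$, and a $P$-leaf at each stack of positive value. The $R_c$-edges are exactly the moves on $c$, and have degree $1$. The $P$-edge at $u$ has degree $\operatorname{val}(u)$.

Take a complete deterministic automaton for $K$, with initial state $z_0$ and transitions $z\mapsto z\cdot c$. Using fresh names $E_z,N_{z,c},F$, the TBox $\mathcal T_1$ adds
$$A\sqsubseteq E_{z_0},\qquad E_z\sqsubseteq\exists N_{z,c},\qquad N_{z,c}\sqsubseteq R_c,\qquad\exists N_{z,c}^-\sqsubseteq E_{z\cdot c},$$
and $E_z\sqsubseteq F$ for every accepting $z$. These axioms attach to $a$ a *word tree* $\Gamma^*$, in which $F$ marks the words of $K$. Finally,
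$$\mathcal T_2=\mathcal T_1\cup\{\langle F\sqsubseteq\exists P,e\rangle\}.$$
We write $\deg_i(q,\mathcal A)$ for $\deg(q,(\mathcal T_i,\mathcal A))$. Clearly $\deg_0\le\deg_1\le\deg_2$.

**Lemma 15.**

1. *Suppose that $W(w_1,\dots,w_j)\ge e^j$ for all $j\le k$ and all $w_1,\dots,w_j\in K$. Then every $\Sigma$-ABox $\mathcal A$ and $\Sigma$-CQ $q$ satisfy*
$$\deg_2(q,\mathcal A)\le\max\{\deg_0(q,\mathcal A),e^{k+1}\}.$$
*If the hypothesis holds for all $j$, then $\deg_2(q,\mathcal A)=\deg_0(q,\mathcal A)$.*
2. *For all $w_1,\dots,w_j\in K$ there is a $\Sigma$-CQ $q$ with $\deg_1(q,\mathcal A_0)\le W(w_1,\dots,w_j)$ and $\deg_2(q,\mathcal A_0)\ge e^j$.*

*Proof.* (1) Let $\mathcal I_i$ be the canonical interpretation of $(\mathcal T_i,\mathcal A)$, and let $x_b$ be the degree of $A$ at the individual $b$. The name $A$ holds at no anonymous element.

On $\Sigma$, the interpretation $\mathcal I_2$ extends $\mathcal I_0$ by a word tree at each $b$ with $x_b>0$. Its edges $R_c(w,wc)$ have degree $x_b$, and each $w\in K$ has a *new* $P$-edge of degree $x_b\otimes e$. In $\mathcal I_0$, the individual $b$ is the root of a copy of the tree of stacks. There, every move has degree at least $x_b$, and the $P$-edge at $u$ has degree at least $x_b\otimes\operatorname{val}(u)$.

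Consider a match of positive degree in $\mathcal I_2$. If it sends more than $k$ atoms to new $P$-edges, its degree is at most $e^{k+1}$.

Otherwise, for each $b$, list the words $w_1,\dots,w_j$ at which the match uses new $P$-edges in the tree of $b$, with one entry for each such atom. Choose a strategy $h_b$ attaining $W(w_1,\dots,w_j)$. Send each node $w$ of this word tree to the stack $h_b(w)$ below $b$. Send its $P$-leaf to the $P$-leaf of $h_b(w)$, or anywhere if that leaf is absent. Leave all other elements fixed.

This gives a match in $\mathcal I_0$. The $j$ atoms on the new $P$-edges of $b$ now contribute at least
$$x_b^j\otimes W(w_1,\dots,w_j)\ \ge\ (x_b\otimes e)^j,$$
which was their previous contribution. No other atom loses degree. This proves the inequality. If the hypothesis holds for all $j$, the replacement applies to every match.

(2) Introduce a term $y_v$ for every prefix $v$ of some $w_i$. It is $a$ for the empty prefix and a variable otherwise. Let $q$ contain all atoms $R_c(y_v,y_{vc})$ between these terms, and the atoms $P(y_{w_i},y'_i)$ for distinct fresh variables $y'_1,\dots,y'_j$. Under $\mathcal T_2$, the word tree gives a match of degree $e^j$.

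Under $\mathcal T_1$, a directed path of $R_c$-edges that enters the word tree never leaves it and never reaches a $P$-edge. A match of positive degree must therefore send every $y_v$ to a stack. It defines a strategy on the prefixes, so its degree is at most $W(w_1,\dots,w_j)$. $\square$

It follows that the three TBoxes are $\Sigma$-CQ-inseparable if
$$W(w_1,\dots,w_j)\ge e^j\quad\text{for all }j\text{ and all }w_1,\dots,w_j\in K.\tag{$*$}$$
If $(*)$ fails, a CQ over $\mathcal A_0$ separates $\mathcal T_2$ from both $\mathcal T_0$ and $\mathcal T_1$. It remains to show that $(*)$ is undecidable.

### Powers that decrease forever

Assume that $1>e>e^2>\cdots$. We use probabilistic automata with an input alphabet $\Delta$, one initial state, and transition probabilities in $\{0,1/2,1\}$. On reading $c$ in state $z$, such an automaton tosses a fair coin $i\in\{0,1\}$ and moves to a state $\delta(z,c,i)$. It is undecidable whether some word is accepted with probability greater than $1/2$ (Condon and Lipton 1989; see Rote 2024, Theorem 1).

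Our stack system lets the strategy choose the coins, and provides tests that detect a bias. Let $\Gamma$ consist of $\Delta$, a test letter $t_{z,i}$ for each state $z$ and coin value $i$, and a test letter $t_{\rm acc}$.

The *running types* are the root and the triples $(z,c,i)$. The *state* of the root is the initial state, and the state of $(z,c,i)$ is $\delta(z,c,i)$. For a running type $\tau$, define
$$\operatorname{cost}(t_{z,i},\tau)=\begin{cases}2&\text{if }\tau=(z,c,i)\text{ for some }c,\\0&\text{if }\tau=(z,c,1-i)\text{ for some }c,\\1&\text{otherwise.}\end{cases}$$
Let $\operatorname{cost}(t_{\rm acc},\tau)$ be $2$ if the state of $\tau$ is accepting, and $0$ otherwise.

There is also a type $(t,n)$ for each test $t$ and $n\in\{0,1,2\}$, and a type $\mathsf{sink}$. A running type $\tau$ with state $z$ has as successors all $(z,c,i)$ and all $(t,\operatorname{cost}(t,\tau))$. Every other type has the single successor $\mathsf{sink}$. Put
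$$\operatorname{down}(z,c,i)=\{c\},\qquad\operatorname{down}(t,n)=\{t\},\qquad\operatorname{down}(\mathsf{sink})=\Gamma.$$
All remaining sets $\operatorname{down}$ and $\operatorname{up}$ are empty. The value of $(t,n)$ is $e^n$, and all other values are $1$. Let $K=\Gamma^+$.

The next proof uses linear programming duality, as in the characterisation of finite valued structures by fractional homomorphisms (Carbonnel et al. 2022).

**Lemma 16.** *For this system, $(*)$ holds iff no word is accepted with probability greater than $1/2$.*

*Proof.* Define $\kappa(h,w)\in\{0,1,2\}$ by $\operatorname{val}(h(w))=e^{\kappa(h,w)}$. Since the powers of $e$ decrease strictly, $(*)$ says that for all $w_1,\dots,w_j\in K$ some strategy satisfies $\sum_i\kappa(h,w_i)\le j$.

Suppose that all acceptance probabilities are at most $1/2$. Choose $h$ randomly, with an independent fair coin for each word in $\Delta^+$. We have $\kappa(h,w)=0$ unless $w=vt$ with $v\in\Delta^*$ and $t$ a test. For $t=t_{z,i}$, its expectation is $1$. For $t=t_{\rm acc}$, it is twice the acceptance probability of $v$. The expected sum over $j$ words is therefore at most $j$, and some strategy meets this bound.

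Conversely, assume $(*)$ and fix $v\in\Delta^*$. Let $X$ be the finite set of words $v't$, where $v'$ is a prefix of $v$ and $t$ is a test. There are finitely many strategies on the prefixes of $X$.

Every rational probability distribution $\lambda$ on $X$ is the frequency distribution of a list of words. Hence
$$\min_h\sum_{w\in X}\lambda(w)\kappa(h,w)\le1.$$
By continuity, this holds for all distributions $\lambda$. The minimax theorem now gives a distribution on strategies such that $\mathbb E[\kappa(h,w)]\le1$ for every $w\in X$.

Let $v'c$ be a prefix of $v$, let $z$ be a state, and let $\pi_i$ be the probability that $h(v'c)$ has top $(z,c,i)$. The test $t_{z,i}$ gives $1+\pi_i-\pi_{1-i}\le1$. Using both values of $i$, we obtain $\pi_0=\pi_1$. Moreover, $\pi_0+\pi_1$ is the probability that the top of $h(v')$ has state $z$.

By induction on the prefixes, the state of the top of $h(v')$ is distributed exactly as the state of the automaton after reading $v'$. The test $vt_{\rm acc}$ then shows that $v$ is accepted with probability at most $1/2$. $\square$

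### Powers that stabilise

The preceding argument needs arbitrarily long lists of words, and so fails for the Łukasiewicz t-norm. We now use short lists instead, together with the method of invalid computations (Hartmanis 1967).

A *tiling system* has a finite set $T$ of tiles, relations $\mathsf H,\mathsf V\subseteq T\times T$, and sets of left, right, bottom and top tiles. A *tiling* is a non-empty finite rectangle whose horizontal and vertical neighbours are related by $\mathsf H$ and $\mathsf V$. Its first row consists of bottom tiles and its last row of top tiles. Left tiles occur exactly in its first column, and right tiles exactly in its last.

The existence of a tiling is undecidable, by the standard encoding of halting computations (see Giammarresi and Restivo 1997). We may assume that tiles related by $\mathsf V$ agree on being left tiles and on being right tiles.

A *row* is a non-empty word over $T$ that respects $\mathsf H$, whose first tile is its only left tile, and whose last tile is its only right tile. Take rows $r_0,\dots,r_{m-1}$, with $m\ge1$ and possibly different lengths, where $r_0$ consists of bottom tiles and $r_{m-1}$ of top tiles. Reverse the rows of odd index, and replace each tile $t$ of $r_i$ by the letter $(t,i\bmod3)$. Concatenate the results and append $\#$. We call such a word a *block*. The blocks form a regular language over $\Gamma=(T\times\mathbb Z_3)\cup\{\#\}$.

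A *defect* is a factor
$$(t,i)\ x\ y\ (t',i+1)$$
with $x\in(T\times\{i\})^n$ and $y\in(T\times\{i+1\})^n$ for some $n\ge0$, and $(t,t')\notin\mathsf V$.

A tiling gives a block without defects. Conversely, take two consecutive rows in a block without defects. Tiles at equal distance from their junction are related by $\mathsf V$. The border tile at the far end of the shorter row is therefore paired with a border tile of the same side, so the rows have equal length. Hence a tiling exists iff some block has no defect.

The following stack system, with root $\mathsf{idle}$, searches for a defect.

| type | down | up | succ |
|---|---|---|---|
| $\mathsf{idle}$ | $\Gamma$ | $\emptyset$ | $\mathsf{idle}$, all $\mathsf{guess}_{t,i}$ |
| $\mathsf{guess}_{t,i}$ | $\{(t,i)\}$ | $\emptyset$ | $\mathsf{idle},\ \mathsf{count}_i,\ \mathsf{hit}_{t,i}$ |
| $\mathsf{count}_i$ | $T\times\{i\}$ | $T\times\{i+1\}$ | $\mathsf{idle},\ \mathsf{count}_i$ |
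| $\mathsf{hit}_{t,i}$ | $\{(t',i+1):(t,t')\notin\mathsf V\}$ | $\emptyset$ | $\mathsf{found}$ |
| $\mathsf{found}$ | $\Gamma$ | $\emptyset$ | $\mathsf{found}$ |

The type $\mathsf{found}$ has value $1$. All others have a value $\rho<1$, to be chosen later. For $k\ge1$, let $K_k$ be the regular language of concatenations of exactly $k$ blocks.

**Lemma 17.** *If a tiling exists, then $W(w)=\rho$ for some $w\in K_k$. Otherwise, $W(w_1,\dots,w_j)=1$ for all $j\le k$ and all $w_1,\dots,w_j\in K_k$.*

*Proof.* Suppose that a run on a word of $K_k$ reaches $\mathsf{found}$. It has pushed $\mathsf{hit}_{t,i}$ directly onto an occurrence of $\mathsf{guess}_{t,i}$. Every symbol pushed between these two events was popped again, and must therefore be $\mathsf{count}_i$. The letters read in between consist of equally many from $T\times\{i\}$ and from $T\times\{i+1\}$. In a concatenation of blocks, a letter of the second kind is never followed directly by one of the first. Thus the word has a defect. Taking $k$ copies of a block without defects proves the first claim.

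Now suppose that every block has a defect. From any stack with top $\mathsf{idle}$, every block has a run ending in $\mathsf{found}$. The run guesses the start of the defect, pushes along $x$, pops along $y$, and pushes $\mathsf{hit}_{t,i}$. At least the letter $\#$ remains, so it reaches $\mathsf{found}$.

We must make such runs agree on common prefixes. Let $X=\{w_1,\dots,w_j\}$. Call a proper prefix $v$ of a word in $X$ *good* if it is a possibly empty concatenation of blocks, and all words of $X$ extending $v$ continue with the same block.

Every $w\in X$ has a good prefix. Indeed, no word of $K_k$ is a proper prefix of another, so each other word of $X$ has a first position at which it differs from $w$. There are at most $k-1$ such positions. One of the $k$ blocks of $w$ contains none of them, and the prefix preceding it is good.

Define a strategy on the prefixes of $X$ as follows. Push $\mathsf{idle}$ until the first good prefix is reached. Follow a fixed run to $\mathsf{found}$ on the unique next block, and push $\mathsf{found}$ afterwards. Every word of $X$ receives value $1$. $\square$

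### Undecidability and inapproximability

We can now prove the main result. The three degrees in its statement are fixed constants, so no computability assumption on the t-norm is needed.

**Theorem 18.** *Let $\otimes$ be a continuous t-norm other than the Gödel t-norm. There is $e\in(0,1)$ such that the following problems are undecidable for positive TBoxes $\mathcal T\subseteq\mathcal T'$ with degrees in $\{e^2,e,1\}$:*

1. *whether $\mathcal T'$ is a CQ-conservative extension of $\mathcal T$;*
2. *given $\Sigma$, whether $\mathcal T$ and $\mathcal T'$ are $\Sigma$-CQ-inseparable;*
3. *given $\Sigma$, whether $(\mathcal T,\{A(a)\})$ and $(\mathcal T',\{A(a)\})$ are $\Sigma$-CQ-inseparable.*

*In (2) and (3), this holds even if $\mathcal T'$ adds only one axiom. For the Łukasiewicz and product t-norms one can take $e=1/2$. For the Łukasiewicz t-norm, $\mathcal T$ can be classical.*

*Proof.* We use $(\mathcal T_0,\mathcal T_2)$ for the first problem and $(\mathcal T_1,\mathcal T_2)$ for the others. By Lemma 15, it suffices to show that $(*)$ is undecidable.

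Choose $d$ with $d^2<d$. If its powers decrease strictly, take $e=d$ and apply Lemma 16. This covers the product t-norm with $e=1/2$.

Otherwise, let $n\ge2$ be least with $d^n=d^{n+1}$, and put $e=d^{n-1}$. Since $2n-2\ge n$, we have
$$e>e^2=e^3=\cdots.$$
Apply Lemma 17 with $k=1$, $K=K_1$ and $\rho=e^2$. If a tiling exists, some word has $W(w)=e^2<e$, so $(*)$ fails. If none exists, every single word has $W(w)=1$. For $j\ge2$ words, any strategy gives at least $\rho^j=e^2=e^j$. Thus $(*)$ holds.

For the Łukasiewicz t-norm, $e=1/2$ gives $\rho=0$, so $\mathcal T_0$ and $\mathcal T_1$ are classical. $\square$

The repetition of blocks in Lemma 17 shows that the difficulty persists when small differences in degree are ignored.

**Theorem 19.** *Consider the Łukasiewicz or the product t-norm, and fix a rational $\varepsilon\in(0,1/2)$. Take as input a signature $\Sigma$, a classical positive TBox $\mathcal T$, and an extension $\mathcal T'$ by one positive axiom of degree $1-\varepsilon$. No algorithm distinguishes the following two cases.*

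1. *For every $\Sigma$-ABox and $\Sigma$-CQ, the degrees under $\mathcal T$ and $\mathcal T'$ differ by at most $\varepsilon$.*
2. *Over the ABox $\{A(a)\}$, with $A\in\Sigma$, some $\Sigma$-CQ has degree $0$ under $\mathcal T$ and at least $1-\varepsilon$ under $\mathcal T'$.*

*For the Łukasiewicz t-norm, one may require equal degrees in the first case.*

*Proof.* Put $e=1-\varepsilon$. Choose $k\ge1$ with $e^{k+1}\le\varepsilon$ for the product t-norm, and with $e^{k+1}=0$ for the Łukasiewicz t-norm. Use the system of Lemma 17 with $\rho=0$ and $K=K_k$. Let $\mathcal T=\mathcal T_1$, which is classical, and $\mathcal T'=\mathcal T_2$.

If no tiling exists, Lemma 15(1) gives the first case. If a tiling exists, Lemma 15(2), applied to a word with $W(w)=0$, gives the second. $\square$

In particular, the supremum of the differences over all $\Sigma$-ABoxes and $\Sigma$-CQs cannot be computed within any fixed additive error $\eta<1/2$. Such an algorithm would distinguish the two cases whenever $\varepsilon+\eta<1/2$.

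## 7 Conclusions

We have determined the continuous t-norms under which consistent fuzzy DL-Lite$_R$ ontologies can be compared by their answers to conjunctive queries over a signature: the Gödel t-norm is the only one. Under the Łukasiewicz and product t-norms, no algorithm can even estimate the effect of a single graded axiom within an error below $1/2$. Hence no crisp encoding can reduce this task to the classical one.

Threshold queries offer an alternative. They distinguish more ontologies, yet their inseparability problem is decidable for the three fundamental t-norms, with rational degrees and witnessed models. A change that passes this test preserves the degree of every conjunctive query over the signature.

Several questions remain. Our procedure for threshold queries under the product t-norm gives no complexity bound, and we have not treated threshold queries for the remaining continuous t-norms. The reductions of Section 6 use role inclusions and names outside $\Sigma$. Appendix A removes both for one-directional comparison under the product t-norm. We do not know whether CQ-inseparability under the Łukasiewicz t-norm remains undecidable without role inclusions.

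## Appendix A. Undecidability for a Fixed Ontology

Under the product t-norm, it is already undecidable whether a finite fuzzy database supplies all the answers of one small ontology. Let $\mathcal O_*$ have the single assertion $\langle A(a),1/2\rangle$ and the classical TBox
$$A\sqsubseteq\exists R_0,\qquad A\sqsubseteq\exists R_1,\qquad A\sqsubseteq\exists P,\qquad\exists R_0^-\sqsubseteq A,\qquad\exists R_1^-\sqsubseteq A.$$
Its canonical interpretation is the full binary tree with a $P$-leaf at every node. All its atoms of positive degree have degree $1/2$.

**Theorem 20.** *Under the product t-norm, it is undecidable whether a given ABox $\mathcal B$ with degrees in $\{1/4,1/2,1\}$ satisfies $\deg(q,\mathcal O_*)\le\deg(q,(\emptyset,\mathcal B))$ for every CQ $q$.*

*Proof.* Take the system $W$ of Lemma 16 with $e=1/2$. It never pops, so its moves depend only on the top type. Choose $m\ge1$ and a surjection from $\{0,1\}^m$ onto $\Gamma$, which we use to decode binary words.

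The individuals of $\mathcal B$ are a name $o$ and the pairs $(\tau,s)$, where $\tau$ is a type and $s$ is a binary word of length below $m$. We write $\tau$ for the pair with empty $s$, and identify $a$ with $\tau_0$. To degree $1/2$, assert $A$ at every pair, together with the edges

- $R_i((\tau,s),(\tau,si))$, if $|si|<m$;
- $R_i((\tau,s),\sigma)$, if $|si|=m$, $\sigma\in\operatorname{succ}(\tau)$, and $si$ decodes to a letter of $\operatorname{down}(\sigma)$.

Finally, assert $P((\tau,s),o)$ to degree $\operatorname{val}(\tau)$ if $s$ is empty, and to degree $1$ otherwise.

Suppose that $(*)$ holds, and take a match of positive degree in $\mathcal I_{\mathcal O_*}$. Each node of the binary tree decodes to a word $w\in\Gamma^*$ and a remainder $s$. A strategy $h$ sends this node to $(\text{top of }h(w),s)$, and we send all $P$-leaves to $o$. This preserves the atoms for $A$, $R_0$ and $R_1$. The $P$-atoms at the root, and at nodes with non-empty remainder, receive degree $1$. By $(*)$, we can choose $h$ so that the remaining $j$ atoms for $P$ contribute at least $2^{-j}$. The degree of the match therefore does not decrease.

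Suppose instead that $W(w_1,\dots,w_j)<2^{-j}$. Take the query from Lemma 15(2), and replace each $R_c$-atom by a path, with fresh inner variables, that spells a code of $c$. If the result has $n$ atoms for $R_0$ and $R_1$, its degree in $\mathcal O_*$ is $2^{-n-j}$. Every match of positive degree in $\mathcal B$ defines a strategy on the prefixes of the $w_i$. Its degree is thus at most $2^{-n}\,W(w_1,\dots,w_j)<2^{-n-j}$.

The stated property is therefore equivalent to $(*)$, which is undecidable by Lemma 16. $\square$
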